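# Prudence in Language Identification with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when prudence restricts a language learner whose long-term memory is bounded.

A learner is *prudent* if it can learn every language that it ever conjectures. For learners with unlimited memory, prudence is known to cost nothing under explanatory (**TxtEx**), vacillatory (**TxtFex**), and behaviorally correct (**TxtBc**) identification.

We show that its cost in memory is essentially the largest possible. While all data are smaller than $n$, a learner can record the whole set of data in $n$ bits. For every recursive, nondecreasing, unbounded $f$, we give a class of finite and cofinite languages that is **TxtEx**-identified with $f(n)$ bits. Every prudent learner for this class, even a behaviorally correct one, needs more than $n-f(n)$ bits for infinitely many $n$.

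At $n$ bits the three criteria part company. Prudence becomes harmless for **TxtEx** and **TxtBc**, but it restricts vacillatory identification however large the memory bound is. These results yield a complete classification by criterion and memory bound. We also show that prudence restricts iterative learning, even for a recursively enumerable class.

## 1 Introduction

In Gold's model of language acquisition [Gol67], a learner reads a *text*, which lists the sentences of a language in an arbitrary order, and conjectures a grammar after each item. The learner **TxtEx**-identifies the language if it settles on one correct grammar on every text. It $\mathbf{TxtFex}_b$-identifies the language if it ends up alternating among at most $b$ correct grammars [OW82, Cas99]. It **TxtBc**-identifies the language if almost all its conjectures are correct [CL82, OW82].

One purpose of the model is to find out which assumptions about children narrow down the possible collections of natural languages. Two assumptions have received particular attention. The first is that a child selects grammars from a prestored list, all of whose languages it could acquire. Osherson, Stob, and Weinstein [OSW82] formalized this as *prudence*. The second is that a child forgets most of what it has heard [WC80, OSW86].

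Taken alone, the first assumption costs no learning power. This was proved by Fulk [Ful90] for **TxtEx**, by Kurtz and Royer [KR88] for **TxtBc**, and by Jain and Sharma [JS95] for $\mathbf{TxtFex}_b$. Jain, Stephan, and Ye [JSY09] gave an effective construction for **TxtBc**. In all these results the prudent learner may consult its entire input history.

Here we impose the two assumptions together. We measure long-term memory in the manner of Freivalds, Kinber, and Smith [FKS95] and Kinber and Stephan [KS95]. A learner has *memory $g$* if it carries $g(n)+O(1)$ bits from one datum to the next, as long as all data are below $n$. The table shows whether prudence reduces the power of learners with a given memory.

| Memory | **TxtEx** | $\mathbf{TxtFex}_b$, $b\ge2$ | **TxtBc** |
|---|---|---|---|
| constant | no | no | no |
| $g(n)\to\infty$ and $n-g(n)\to\infty$ | **yes** | **yes** | **yes** |
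| any $g(n)\ge n-O(1)$ | no | **yes** | no |
| entire history | no [Ful90] | no [JS95] | no [KR88] |

The first row is easy, and the two middle rows are the subject of this paper. The second row follows from a gap theorem: prudence can raise the memory needed from an arbitrarily slowly growing $f(n)$ to $n-f(n)$. The lower bound survives if the prudent learner is given a clock and any hyperarithmetical oracle. The third row singles out vacillation. The theorem of Jain and Sharma fails for learners that retain exactly the set of data, although the theorems for the criteria on either side of it remain true.

A second common model of forgetting allows the learner to keep its last conjecture free of charge. We show that prudence is restrictive there too. Some recursively enumerable class can be learned with no further memory, while every prudent learner for it needs nearly $n$ further bits.

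The closest earlier result on memory is that of Kinber and Stephan [KS95]: for **TxtEx**, learners with limited long-term memory have the same power as set-driven learners. Lange and Zeugmann [LZ96] studied how iterative learning depends on the hypothesis space. Prudence lies between their class-preserving and class-comprising requirements, since it permits additional hypotheses provided that they are learned too. For more recent work on limited memory, see [KS20, KMSV26].

Section 2 fixes the terminology, and Section 3 states and proves the results.

## 2 Preliminaries

### 2.1 Notation

We follow [Rog67] for recursion theory. The set of natural numbers is $N$, and $[m,n)=\{x\in N:m\le x<n\}$. The symbol $\subset$ denotes proper inclusion. We fix an acceptable programming system $\varphi$. The language with grammar $i$ is $W_i=\mathrm{domain}(\varphi_i)$, and $W_{i,t}$ is its finite part enumerated in $t$ steps. The finite set with canonical index $u$ is $D_u$. Thus $D_u\subseteq[0,n)$ if and only if $u<2^n$.

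For finite $D$, we write $[D,L]$ for the collection of *finite* sets $X$ with $D\subseteq X\subseteq L$. An *order function* is a recursive, nondecreasing, unbounded function from $N$ to $N$.

### 2.2 Learning Machines and Texts

SEQ is the set of finite sequences over $N\cup\{\#\}$, where $\#$ is a pause. The set of numbers occurring in $\sigma$ is $\mathrm{content}(\sigma)$, and $\mathrm{SEQ}(X)$ is the set of sequences with content contained in $X$. Juxtaposition denotes concatenation. The relation $<$ and the word "least," applied to sequences, refer to a fixed effective coding of SEQ onto $N$.

A *text* for $L$ is an infinite sequence with content $L$. A *learner* is a total function from SEQ to $N$, and a *machine* is a recursive learner.

### 2.3 Identification Criteria

**Definition 1** [Gol67, CL82, OW82, Cas99] Let $b$ be a positive integer or $*$. "At most $*$" means "finitely many," and $*$ counts as larger than every integer.

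(a) $L\in\mathbf{TxtBc}(\mathbf M)$ if, on every text for $L$, almost all outputs of $\mathbf M$ are grammars for $L$.

(b) $L\in\mathbf{TxtFex}_b(\mathbf M)$ if, for every text for $L$, there is a set of at most $b$ grammars for $L$ that contains almost all outputs of $\mathbf M$ on that text.

(c) $\mathbf{TxtEx}(\mathbf M)=\mathbf{TxtFex}_1(\mathbf M)$.

We let $\mathbf I$ range over these criteria. We say that $\mathbf M$ $\mathbf I$-*identifies* the members and the subclasses of $\mathbf I(\mathbf M)$.

### 2.4 Memory

A machine can be presented by an initial state, a recursive transition function $\delta(q,x)$, and a recursive output function $\gamma(q)$. States are natural numbers. The conjecture on $\sigma$ is $\gamma(q)$, where $q$ is the state reached by reading $\sigma$. Let $Q_n$ be the set of states reached by members of $\mathrm{SEQ}([0,n))$.

**Definition 2** (Based on [FKS95, KS95, WC80, LZ96]) A machine so presented

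(a) has *finite memory* if every $Q_n$ is finite;

(b) has *memory $g$* if there is a constant $d$ with $|Q_n|\le2^{g(n)+d}$ for all $n$;

(c) has *auxiliary memory $g$* if there is a constant $d$ such that, for all $n$ and $i$, at most $2^{g(n)+d}$ states in $Q_n$ have output $i$;

(d) is *set-driven* if its state is the set of data read so far;

(e) is *iterative* if its conjecture determines its state.

A set-driven machine has memory $n$. An iterative machine has auxiliary memory $0$. A machine that retains its conjecture and at most $k$ examples has auxiliary memory $k\log_2(n+1)$.

Our principal lower bound uses a measure that does not depend on a presentation.

**Definition 3** For a learner $\mathbf P$, write $\sigma\equiv\tau$ if $|\sigma|=|\tau|$ and $\mathbf P(\sigma\rho)=\mathbf P(\tau\rho)$ for every nonempty $\rho$. The *width* $w_{\mathbf P}(n)$ is the supremum, over $t$, of the number of pairwise inequivalent sequences of length $t$ in $\mathrm{SEQ}([0,n))$.

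If $\sigma\equiv\tau$, then $\sigma\rho\equiv\tau\rho$ for all $\rho$. We have $w_{\mathbf P}(n)\le|Q_n|$. This inequality remains true if transitions and outputs may also use the current datum, the number of items read, and an oracle.

## 3 Prudence and Limited Memory

**Definition 4** [OSW82] A learner $\mathbf M$ is $\mathbf I$-*prudent* if $W_{\mathbf M(\sigma)}\in\mathbf I(\mathbf M)$ for every $\sigma$.

A learner that is prudent for one criterion is prudent for every more liberal one. For unlimited memory, the following is known.

**Theorem 1** [Ful90, KR88, JS95] *For every criterion $\mathbf I$ and machine $\mathbf M$, some $\mathbf I$-prudent machine $\mathbf I$-identifies $\mathbf I(\mathbf M)$.*

We say that *prudence restricts $\mathbf I$ at memory $g$* if some class is $\mathbf I$-identified by a machine with memory $g$, but by no $\mathbf I$-prudent machine with memory $g$.

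We shall need locking sequences. Put
$$\mathrm{Out}_{\mathbf M}(\sigma,X)=\{\mathbf M(\sigma\rho):\rho\in\mathrm{SEQ}(X)\}.$$

**Lemma 1** (Based on [BB75, OW82, Cas99]; see also [JS95, Lemma 1]) *Suppose $L\in\mathbf{TxtBc}(\mathbf M)$. Every $\sigma_0\in\mathrm{SEQ}(L)$ has an extension $\sigma\in\mathrm{SEQ}(L)$ such that $\mathrm{Out}_{\mathbf M}(\sigma,L)$ contains only grammars for $L$. If $L\in\mathbf{TxtFex}_b(\mathbf M)$, then $\sigma$ can be chosen so that this set also has at most $b$ members.*

Such a $\sigma$ is a *locking sequence*. The usual statement has $\sigma_0$ empty. Applying it to the learner $\rho\mapsto\mathbf M(\sigma_0\rho)$ gives the version above.

Our main result is the following classification.

**Theorem 2** *Let $g:N\to N$ be recursive, with $0\le g(n+1)-g(n)\le1$ for all $n$. Prudence restricts $\mathbf I$ at memory $g$ if and only if $g$ is unbounded and at least one of the following holds:*

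*(a) $n-g(n)$ is unbounded;*

*(b) $\mathbf I=\mathbf{TxtFex}_b$ with $2\le b\le *$.*

We derive it from Theorems 3, 4, and 5, which also cover faster growing bounds.

### 3.1 From Almost No Memory to Almost Total Recall

**Theorem 3** *For every order function $f$, there is a class $\mathcal L$ of finite and cofinite languages with the following properties.*

*(a) A machine with memory $f$ $\mathbf{TxtEx}$-identifies $\mathcal L$.*

*(b) Let $\mathbf P$ be a $\mathbf{TxtBc}$-prudent learner that $\mathbf{TxtBc}$-identifies $\mathcal L$. If the range of $\mathbf P$ is $\Sigma^1_1$, then $w_{\mathbf P}(n)>2^{n-f(n)}$ for infinitely many $n$.*

Part (b) applies to every machine, and indeed to every hyperarithmetical learner.

The idea is as follows. A forgetful learner cannot check that a long block of data has appeared in full, unless a much larger datum arrives first and raises its memory allowance. We arrange that a text for a certain language $L_e$ can exploit this weakness forever exactly when a certain tree has an infinite path. A forgetful learner that is also prudent must then conjecture $L_e$ exactly when the tree has no such path.

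**Proof of Theorem 3.** There is a uniformly recursive sequence of trees $R_e\subseteq N^{<\omega}$ such that
$$\mathrm{WF}=\{e:R_e\text{ has no infinite path}\}$$
is $\Pi^1_1$-complete, and hence not $\Sigma^1_1$ [Rog67, Chapter 16]. Identify strings with their code numbers. Write $j\prec_e k$ if $j,k\in R_e$ and $j$ is a proper initial segment of $k$. An *$e$-chain* is an infinite set $J$ of numbers greater than $e$ such that $j\prec_e k$ whenever $j<k$ are in $J$. An $e$-chain exists if and only if $e\notin\mathrm{WF}$.

Put $a_0=0$. Given $a_k$, let

- $m_k$ be the least number $m\ge a_k+2$ with $f(m)>a_k$;
- $c_k$ be the least number $c\ge m_k$ with $f(c)\ge3m_k$;
- $a_{k+1}=c_k+2^{a_k}$.

The $k$th *block* is $B_k=[a_k,m_k)$. The numbers $z=c_k+u$ with $u<2^{a_k}$ are the *labels of level $k$*. Such a label names the finite set
$$Y_z=D_u\cup\{z\}.$$
Note that $z=\max(Y_z)$ and that $Y_z$ meets no block $B_j$ with $j\ge k$. Call $z$ *$e$-admissible* if

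1. $e$ is the least index with $B_e\cap Y_z\ne\emptyset$, and
2. $j\prec_e k$ for every $j$ with $B_j\subseteq Y_z$.

This is a decidable property. A label is *admissible* if it is $e$-admissible for some $e$. Put $L_e=\{x:x\ge a_e\}$ and
$$\mathcal L=\{L_e:e\in\mathrm{WF}\}\cup\{Y_z:z\text{ is admissible}\}.$$

The machine $\mathbf M$ has states $(S,z,E)$. Initially $S$ and $E$ are empty and $z$ is undefined. It uses one fixed, effectively found grammar for each $L_e$ and each $Y_z$.

> **Update on datum $x$.**
>
> (1) If $x\in B_k$, add $k$ to $S$. If also $z$ is defined and $z\ge c_k$, add $x$ to $E$.
>
> (2) If $x$ is a label, and $z$ is undefined or smaller than $x$, set $z=x$.
>
> **Output.** Let $e=\min(S)$, or $e=0$ if $S$ is empty. If $z$ is an $e$-admissible label of some level $k\notin S$, and $E\subseteq Y_z$, conjecture $Y_z$. Otherwise conjecture $L_e$.

**Claim 1** *$\mathbf M$ has memory $f$.*

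*Proof.* Every $Q_n$ is finite. Suppose $c_k<n\le c_{k+1}$ and all data are below $n$. Then $S\subseteq[0,k+2)$. Only labels of level at most $k$ occur, so there are at most $2^{a_k+1}$ possibilities for $z$, including "undefined." For the same reason, $E\subseteq[0,m_k)$. Since $k\le a_k\le m_k-2$,
$$\log_2|Q_n|\le(k+2)+(a_k+1)+m_k\le3m_k\le f(n).$$
∎ (Claim 1)

**Claim 2** *$\mathcal L\subseteq\mathbf{TxtEx}(\mathbf M)$.*

*Proof.* Let $z$ be $e$-admissible of level $k$. On a text for $Y_z$, we always have $k\notin S$ and $E\subseteq Y_z$. Eventually $\min(S)=e$ and the stored label is $z$. From then on $\mathbf M$ conjectures $Y_z$.

Now consider a text for $L_e$, where $e\in\mathrm{WF}$. From some point on, $\min(S)=e$. Suppose that after this point $\mathbf M$ conjectures finite sets infinitely often. Let $J_0$ be the set of levels of the stored labels at those moments. The stored label tends to infinity, so $J_0$ is infinite. By admissibility, its members exceed $e$.

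Take $j\in J_0$. At a corresponding moment, no member of $B_j$ has appeared, and the stored label is at least $c_j$. Every member of $B_j$ therefore appears later and enters $E$. For each sufficiently large $k\in J_0$, it follows that $B_j\subseteq Y_z$ for some $e$-admissible $z$ of level $k$. Hence $j\prec_e k$.

We can thus choose an $e$-chain from $J_0$, one element at a time. This contradicts $e\in\mathrm{WF}$. So $\mathbf M$ converges to its grammar for $L_e$. ∎ (Claim 2)

This proves (a).

**Claim 3** *Suppose a learner $\mathbf P$ $\mathbf{TxtBc}$-identifies $Y_z$ for every admissible $z$, and $w_{\mathbf P}(n)\le2^{n-f(n)}$ for all $n\ge a_e$. If $e\notin\mathrm{WF}$, then $L_e\notin\mathbf{TxtBc}(\mathbf P)$.*

*Proof.* Fix an $e$-chain $J$. For $k\ge e$ we construct sequences $\sigma_k\equiv\tau_k$ such that

- $\mathrm{content}(\sigma_k)=[a_e,a_k)$;
- $\mathrm{content}(\tau_k)$ is obtained from $[a_e,a_k)$ by deleting exactly one member of each block $B_j$ with $e\le j<k$ and $j\notin J$.

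Let $\sigma_e$ and $\tau_e$ be empty. Suppose $\sigma_k$ and $\tau_k$ are given.

*Case 1: $k\notin J$.* For each $F\subseteq B_k$, choose a sequence $\rho_F$ of length $|B_k|$ with content $F$. We have
$$w_{\mathbf P}(m_k)\le2^{m_k-f(m_k)}<2^{|B_k|}.$$
Hence $\sigma_k\rho_F\equiv\sigma_k\rho_{F'}$ for two distinct sets $F,F'$. Name them so that there is an $x\in F-F'$. Let $\pi$ list $[a_k,a_{k+1})-\{x\}$, and put
$$\sigma_{k+1}=\sigma_k\rho_F\pi,\qquad\tau_{k+1}=\tau_k\rho_{F'}\pi.$$
The contents are as required, and $\sigma_{k+1}\equiv\sigma_k\rho_{F'}\pi\equiv\tau_{k+1}$.

*Case 2: $k\in J$.* Let $z$ be the label of level $k$ with $Y_z=\mathrm{content}(\tau_k)\cup\{z\}$. Since $k>e$ and $|B_e|\ge2$, the first block that $Y_z$ meets is $B_e$. Every block contained in $Y_z$ has its index in $J\cap[0,k)$. So $z$ is $e$-admissible.

The sequence $\tau_kzzz\cdots$ is a text for $Y_z$. Choose $t\ge1$ such that $\mathbf P(\tau_kz^t)$ is a grammar for $Y_z$. Then $\mathbf P(\sigma_kz^t)$ is the same grammar. Let $\pi$ list $[a_k,a_{k+1})$, and put
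$$\sigma_{k+1}=\sigma_kz^t\pi,\qquad\tau_{k+1}=\tau_kz^t\pi.$$

This completes the construction. The union of the $\sigma_k$ is a text for $L_e$. Since $J$ is infinite, $\mathbf P$ conjectures finite languages infinitely often on this text. ∎ (Claim 3)

Let $\mathbf P$ be as in (b), and suppose $w_{\mathbf P}(n)\le2^{n-f(n)}$ for almost all $n$. If $e\in\mathrm{WF}$, then $\mathbf P$ identifies $L_e$ and therefore conjectures it. If $e\notin\mathrm{WF}$ is sufficiently large, then Claim 3 and prudence imply that $\mathbf P$ never conjectures $L_e$. So WF differs only finitely from
$$\{e:(\exists i)[\,i\in\mathrm{range}(\mathbf P)\wedge W_i=L_e\,]\}.$$
This set is $\Sigma^1_1$, a contradiction. ∎ (Theorem 3)

In (b), $\Sigma^1_1$ cannot be replaced by $\Pi^1_1$. Change every conjecture $L_e$ of $\mathbf M$ with $e\notin\mathrm{WF}$ to one fixed finite member of $\mathcal L$. The result is a prudent learner for $\mathcal L$ with the same states and a $\Pi^1_1$ range.

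### 3.2 Explanatory and Behaviorally Correct Learning with Total Recall

**Theorem 4** *Let $\mathbf I$ be $\mathbf{TxtEx}$ or $\mathbf{TxtBc}$. From a machine $\mathbf M$ with finite memory, one can effectively obtain a set-driven, $\mathbf I$-prudent machine $\mathbf P$ with $\mathbf I(\mathbf M)\subseteq\mathbf I(\mathbf P)$.*

In particular, the class in Theorem 3 has a prudent learner with memory $n$. The lower bound there is thus tight up to the term $f(n)$.

**Proof of Theorem 4.** Write Out for $\mathrm{Out}_{\mathbf M}$. For finite $X$, we can compute the finite set of states reached by $\mathrm{SEQ}(X)$, by closing the initial state under the transitions for $X\cup\{\#\}$. In the same way we can compute the finite set $\mathrm{Out}(\sigma,X)$ for $\sigma\in\mathrm{SEQ}(X)$. It depends only on $X$ and the state reached by $\sigma$.

**Explanatory identification.** This case combines Fulk's use of least stabilizing sequences [Ful90] with the passage to set-driven machines in [KS95].

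For a nonempty set $X$, let $\mathrm{st}(X)$ be the least $\sigma\in\mathrm{SEQ}(X)$ with $|\mathrm{Out}(\sigma,X)|=1$, if there is one. Leave $\mathrm{st}(\emptyset)$ undefined. On finite sets, st is computable and has a decidable domain. Moreover:

(∗) If $\mathrm{st}(L)=\sigma$, there is a finite $D\subseteq L$ with $\mathrm{st}(X)=\sigma$ for all $X\in[D,L]$.

Indeed, let $D$ be nonempty and contain $\mathrm{content}(\sigma)$. For each $\tau<\sigma$ in $\mathrm{SEQ}(L)$, include also the content of an extension in $\mathrm{SEQ}(L)$ on which the output differs from $\mathbf M(\tau)$.

Define a recursive $h$ by
$$W_{h(\sigma)}=\bigcup\{W_{\mathbf M(\sigma),t}:t\in N,\ \mathrm{st}(W_{\mathbf M(\sigma),t})=\sigma\}.$$
On data set $X$, let $\mathbf P$ output $h(\mathrm{st}(X))$ if this is defined, and a fixed grammar for $\emptyset$ otherwise. Then $\mathbf P$ identifies $\emptyset$.

Suppose $\mathrm{st}(L)=\sigma$ and $W_{\mathbf M(\sigma)}=L$. By (∗), $W_{h(\sigma)}=L$ and $\mathbf P$ converges to $h(\sigma)$ on every text for $L$. Every nonempty $L\in\mathbf{TxtEx}(\mathbf M)$ is of this kind: $\mathrm{st}(L)$ exists by Lemma 1, and $\mathbf M$ must succeed on texts for $L$ that extend it.

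To check prudence, let $H=W_{h(\sigma)}$ be nonempty. If $H$ is finite, it is one of the sets in the defining union. Then $\mathrm{st}(H)=\sigma$, so $\mathbf P$ identifies $H$.

If $H$ is infinite, then infinitely many $t$ contribute to the union. Hence $H=W_{\mathbf M(\sigma)}$ and $|\mathrm{Out}(\sigma,H)|=1$. So $\mathrm{st}(H)$ exists, and it equals $\sigma$ by (∗). As shown above, $\mathbf P$ then identifies $H$.

**Behaviorally correct identification.** We first remove the dependence on the order of the data, adapting a device from [CJKS06, DK20]. For finite $X$, let $V(X)$ consist of those $x$ for which there is a $\sigma\in\mathrm{SEQ}(X)$ such that

1. $x\in W_i$ for every $i\in\mathrm{Out}(\sigma,X)$, and
2. for each $\tau<\sigma$ in $\mathrm{SEQ}(X)$, there is an $i\in\mathrm{Out}(\tau,X)$ with $x\in W_i$.

These sets are uniformly r.e. Let $V_s(X)$ be the part enumerated in $s$ steps. Call a finite set $D$ *good* if $D\subseteq V(D)$ and $V(X)=V(D)$ for all $X\in[D,V(D)]$. Put
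$$\mathcal C=\{V(D):D\text{ is good}\}.$$

**Claim 4** *(a) $\mathbf{TxtBc}(\mathbf M)\subseteq\mathcal C$.*

*(b) If $D$ is good, $L'\in\mathcal C$, and $D\subseteq L'\subseteq V(D)$, then $L'=V(D)$.*

*Proof.* (a) Let $\lambda$ be a locking sequence for $\mathbf M$ on $L\in\mathbf{TxtBc}(\mathbf M)$. By Lemma 1, choose a finite $D\subseteq L$ such that every $\sigma\le\lambda$ in $\mathrm{SEQ}(L)$ extends to a locking sequence for $L$ in $\mathrm{SEQ}(D)$. Let $X\in[D,L]$.

Each $x\in L$ belongs to $V(X)$, with witness $\lambda$. Conversely, let $x\in V(X)$ have witness $\sigma$. If $\sigma\le\lambda$, then $\mathrm{Out}(\sigma,X)$ contains a grammar for $L$, so condition 1 gives $x\in L$. If $\sigma>\lambda$, then condition 2 for $\tau=\lambda$ gives $x\in L$. Thus $V(X)=L$, and $D$ is good.

(b) Let $L'=V(D')$ with $D'$ good. Then $V(D)=V(D\cup D')=V(D')$. ∎ (Claim 4)

Goodness is a $\Pi^0_2$ property. So there is a recursive relation "$k$ is *active* at stage $s$" that holds for infinitely many $s$ if and only if $D_k$ is good.

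We now enumerate *pointers*. Each finite set receives at most one pointer, which leads to a proper finite superset. At any moment, a set without a pointer is *terminal*, and $\mathrm{end}(X)$ is the terminal set reached from $X$ by following pointers. The conjecture on $X$ will be the union of the sets on its pointer path. A finite conjecture is then learned automatically. To control the infinite conjectures, we use markers numbered $0,1,2,\ldots$, which always rest on terminal sets.

Let $\mathrm{rank}(X)$ be the least marker currently on $\mathrm{end}(X)$, or $\infty$ if there is none. To *link* $Z$ to $Y$, where $Z\subset Y$ are terminal, is to draw a pointer from $Z$ to $Y$ and move all markers on $Z$ to $Y$.

> **Stage $s$.**
>
> (1) Place marker $s$ on $\mathrm{end}(D_s)$.
>
> (2) For each active $k\le s$ in turn, let $Z$ be the position of marker $k$. Let $x$ be the first element enumerated into $V_s(D_k)$ that is not in $Z$. If $x$ exists and belongs to $V_s(Z)$, then marker $k$ *advances*, as follows. If $k$ is the least marker on $Z$, link $Z$ to $\mathrm{end}(Z\cup\{x\})$. Otherwise move marker $k$ alone to $\mathrm{end}(Z\cup\{x\})$.
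>
> (3) For each pair $Z,Y$ among $D_0,\ldots,D_s$ in turn, link $Z$ to $\mathrm{end}(Y)$ if $Z$ is terminal, $Z\subset Y\subseteq V_s(Z)$, and $\mathrm{rank}(Y)<\mathrm{rank}(Z)$.

No rank ever increases, because the least marker on a set leaves it only by a link. Let $H(X)$ be the union of the successive values of $\mathrm{end}(X)$. Let $U_k$ be the union of the successive positions of marker $k$. Both are increasing unions. On data set $X$, let $\mathbf P$ output a grammar for $H(X)$.

**Claim 5** *Let $D$ be good and $L=V(D)$. No pointer and no move of a marker leads from a member of $[D,L]$ to a set outside $[D,L]$.*

*Proof.* We use induction on the actions of the construction. A new pointer or move from $Z\in[D,L]$ leads to $\mathrm{end}(Y)$ for some $Y$ with $Z\subseteq Y\subseteq Z\cup V(Z)=L$. By the induction hypothesis, $\mathrm{end}(Y)\in[D,L]$. ∎ (Claim 5)

**Claim 6** *Every infinite $U_k$ and every infinite $H(X)$ belongs to $\mathcal C$.*

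*Proof.* We treat $U_k$ by induction on $k$. If marker $k$ advances infinitely often, then $D_k$ is good. The choice of $x$ in step (2) gives $V(D_k)\subseteq U_k$, and Claim 5 gives the reverse inclusion.

Every other move of marker $k$ leaves it on the same set as a smaller marker. So if it makes infinitely many such moves, then $U_k=U_j$ for some $j<k$, and the induction hypothesis applies.

Suppose $H(X)$ is infinite. The target of a link carries a marker, so $\mathrm{rank}(X)$ becomes finite. It is therefore eventually equal to some $k$. From then on marker $k$ rests on $\mathrm{end}(X)$, so $H(X)=U_k$. ∎ (Claim 6)

**Claim 7** *$\mathcal C\subseteq\mathbf{TxtBc}(\mathbf P)$.*

*Proof.* Let $L=V(D_k)$ with $D_k$ good. If $L$ is finite, it never receives a pointer, by Claim 5. Then $H(L)=L$, as required.

Suppose $L$ is infinite. Marker $k$ stays in $[D_k,L]$. It cannot remain on one set $Z$ forever, since $V(Z)=L$ and it would advance at a sufficiently late active stage. So $U_k$ is infinite. Claims 6 and 4(b) give $U_k=L$.

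Consider a set $Z\in[D_k,L]$ that never receives a pointer. At some moment marker $k$ is on a set $Y$ with $Z\subset Y\subseteq L=V(Z)$. Thereafter $\mathrm{rank}(Y)\le k$. Since step (3) never acts on this pair, $\mathrm{rank}(Z)$ is eventually at most $k$. Hence one of the markers $0,\ldots,k$ remains on $Z$ forever. There are therefore only finitely many such sets $Z$.

Choose $D\in[D_k,L]$ with more elements than any of them. For $X\in[D,L]$, the pointer path from $X$ stays in $[D,L]$ and is infinite. Claims 6 and 4(b) give $H(X)=L$. So $\mathbf P$ identifies $L$. ∎ (Claim 7)

By Claims 4(a) and 7, $\mathbf{TxtBc}(\mathbf M)\subseteq\mathbf{TxtBc}(\mathbf P)$. By Claims 6 and 7, $\mathbf P$ identifies each of its infinite conjectures. If $H(X)$ is finite, it never receives a pointer. Then $H(H(X))=H(X)$, and $\mathbf P$ identifies it too. ∎ (Theorem 4)

### 3.3 Vacillatory Learning

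For vacillatory identification, no increase in the memory bound compensates for prudence.

**Theorem 5** *For every order function $f$, there is a machine $\mathbf M$ with memory $f$ such that no $\mathbf{TxtFex}_*$-prudent machine with finite memory $\mathbf{TxtFex}_*$-identifies $\mathbf{TxtFex}_2(\mathbf M)$. Moreover, the conjectures of $\mathbf M$ depend only on the set of data.*

**Proof of Theorem 5.** Choose a recursive sequence $0=a_0<a_1<\cdots$ with $f(a_k)\ge k+1$ for $k\ge1$. Put
$$L_e=\{x:x\ge a_e\},\qquad X_{e,s}=[a_e,a_{e+s+1}).$$
The relation $W_p=L_e$ is $\Pi^0_2$. So there is a recursive function $\ell(e,p,t)$, nondecreasing in $t$, that is unbounded in $t$ if and only if $W_p=L_e$.

The following definitions are uniform in $e$. Write $p_s$ for $\varphi_e(\langle e,s\rangle)$, which may be undefined. Let $G_t$ be the set of those values $p_s$, $s\le t$, that are computed within $t$ steps, and let $G=\bigcup_tG_t$. Define the recursive set
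$$Z_e=\{t>0:(\exists p\in G_t)[\ell(e,p,t)>\ell(e,p,t-1)]\}.$$
If $G$ is finite, then $Z_e$ is infinite if and only if $G$ contains a grammar for $L_e$.

Let $h(e)$ be a grammar that runs the following task, in parallel, for each $t$ such that $t=0$ or $G_t\ne G_{t-1}$.

> Enumerate $X_{e,t}$. Then search for an $s\ge t$ such that $s\in Z_e$, $p_s$ is defined, and $W_{p_s}\not\subseteq X_{e,s}$. For the first $s$ found, enumerate $X_{e,s}$.

The state of $\mathbf M$ is the set $S$ of all $k$ such that a member of $[a_k,a_{k+1})$ has been read. If $S$ is empty, $\mathbf M$ outputs a fixed grammar. Otherwise let $e=\min(S)$ and $s=\max(S)-e$. Then $\mathbf M$ outputs $h(e)$ if $s\in Z_e$, and a fixed grammar for $L_e$ if $s\notin Z_e$. For $a_k<n\le a_{k+1}$ we have $|Q_n|\le2^{k+1}$, so $\mathbf M$ has memory $f$.

Suppose that $\mathbf P$ has finite memory, is $\mathbf{TxtFex}_*$-prudent, and $\mathbf{TxtFex}_*$-identifies $\mathbf{TxtFex}_2(\mathbf M)$. For each $j$, define sequences $\sigma_{j,0},\sigma_{j,1},\ldots$ as follows. To obtain $\sigma_{j,s}$, take the preceding sequence (the empty one if $s=0$) and append a list of $X_{j,s}$. Then append pauses until the state of $\mathbf P$ lies on a cycle of the map $q\mapsto\delta(q,\#)$. Finite memory makes this an effective, terminating procedure.

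Choose $e$ with $\varphi_e(\langle j,s\rangle)=\mathbf P(\sigma_{j,s})$ for all $j,s$. For this $e$, every $p_s$ is defined, and:

(i) $p_0,p_1,\ldots$ is a subsequence of the outputs of $\mathbf P$ on a text for $L_e$;

(ii) $\mathbf P$ outputs $p_s$ infinitely often on the text $\sigma_{e,s}\#\#\cdots$ for $X_{e,s}$.

*Case 1: $G$ is infinite.* There are infinitely many tasks, so $W_{h(e)}=L_e$. Hence $L_e\in\mathbf{TxtFex}_2(\mathbf M)$. By (i), $\mathbf P$ fails on $L_e$.

*Case 2: $G$ is finite and contains no grammar for $L_e$.* Then $Z_e$ is finite, so $\mathbf M$ identifies $L_e$. By (i), $\mathbf P$ again fails on $L_e$.

*Case 3: $G$ is finite and contains a grammar for $L_e$.* By prudence, $\mathbf P$ identifies $L_e$. By (i), $W_{p_s}=L_e$ for almost all $s$. Since $Z_e$ is infinite, the search succeeds in each of the finitely many tasks. Let $s$ be the largest number found. Then
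$$W_{h(e)}=X_{e,s},\qquad s\in Z_e,\qquad W_{p_s}\ne X_{e,s}.$$
So $\mathbf M$ identifies $X_{e,s}$. By (ii), $\mathbf P$ does not.

Each case contradicts the choice of $\mathbf P$. ∎ (Theorem 5)

We can now complete the classification.

**Proof of Theorem 2.** Suppose $g$ is bounded. A machine $\mathbf M$ with memory $g$ has finitely many reachable states, so $\mathcal F=\mathbf I(\mathbf M)\cup\{\emptyset\}$ is finite. Choose a finite set $F$ that has a different intersection with each member of $\mathcal F$. Let $\mathbf P$ record which members of $F$ it has read. It outputs a fixed grammar for the member of $\mathcal F$ with that intersection, or for $\emptyset$ if there is none. This machine has constant memory, identifies $\mathcal F$, and is prudent.

Suppose $g(n)$ and $n-g(n)$ are both unbounded. Both are nondecreasing, so
$$f(n)=\left\lfloor\tfrac12\max\bigl(0,\min(g(n),\,n-g(n))\bigr)\right\rfloor$$
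is an order function. We have $f\le g$, and for every $d$ we have $g(n)+d\le n-f(n)$ for almost all $n$. By Theorem 3, prudence restricts every criterion at memory $g$.

Finally, suppose $n-g(n)$ is bounded. Then set-driven machines have memory $g$. By Theorem 4, prudence restricts neither **TxtEx** nor **TxtBc** at memory $g$. By Theorem 5 with $f=g$, it restricts $\mathbf{TxtFex}_b$ for $2\le b\le *$. ∎ (Theorem 2)

### 3.4 Iterative Learning

In Theorem 3, the obstacle to prudence is that no suitable list of grammars can be enumerated. For iterative learners we find a second obstacle, which is present even when the list is given.

**Theorem 6** *There is an r.e. set of grammars whose languages form a class $\mathcal L$ with the following properties.*

*(a) An iterative machine with finite memory $\mathbf{TxtEx}$-identifies $\mathcal L$.*

*(b) For no $\varepsilon>0$ is $\mathcal L$ $\mathbf{TxtFex}_*$-identified by a $\mathbf{TxtFex}_*$-prudent machine with auxiliary memory $(1-\varepsilon)n$.*

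We use the following case of the Sauer–Shelah lemma [Sau72, She72]. If a family of subsets of a finite set $I$ has more than $|I|+1$ members, then some two-element set $U\subseteq I$ is *shattered*: every subset of $U$ is the intersection of $U$ with a member of the family.

**Proof of Theorem 6.** Partition $N$ into uniformly recursive sets $C_0,C_1,\ldots$, each of which contains infinitely many of the intervals $[k!,(k+1)!)$. Let $\mathbf P_0,\mathbf P_1,\ldots$ list all presentations with partial recursive transition and output functions. For each $e$, run the following procedure. All searches are dovetailed, and a step may fail to terminate.

> **Procedure $e$.**
>
> (1) Search for distinct $u_1,u_2\in C_{2e}$, an element $v\in C_{2e+1}$, and five sequences as follows.
>
> - The sequences $\tau_0,\tau_1,\tau_2\in\mathrm{SEQ}(C_{2e})$ lead $\mathbf P_e$ to one state. Their contents meet $\{u_1,u_2\}$ in $\emptyset$, $\{u_1\}$, and $\{u_2\}$, respectively.
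> - The sequences $\rho_0,\rho_1\in\mathrm{SEQ}(C_{2e+1})$ lead $\mathbf P_e$ to one state, and $v$ occurs in $\rho_1$ but not in $\rho_0$.
>
> Choose a finite $D\subseteq(C_{2e}\cup C_{2e+1})-\{u_1,u_2,v\}$ that meets both $C_{2e}$ and $C_{2e+1}$, and contains every number other than $u_1,u_2,v$ occurring in the five sequences. Let $\pi$ list $D$. *Declare* $D$.
>
> (2) Run $\mathbf P_e$ on $\tau_0\pi\#\#\cdots$ until a state repeats during the final pauses. Let $p$ be the output of that state. Wait until $D\subseteq W_p$. Then *withdraw* $D$ and declare $D\cup\{v\}$.
>
> (3) Wait for an element $w\in W_p-D$. Choose $i\in\{1,2\}$ with $u_i\ne w$, and declare $D\cup\{u_i\}$.

Let $\mathcal L$ consist of all the sets $C_j$, together with all sets that are declared and never withdrawn. Grammars for exactly these languages can be enumerated. At the end of step (1), issue a grammar that enumerates $D$ and adds $v$ if step (2) ends. At the end of step (3), issue a grammar for $D\cup\{u_i\}$.

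For (a), the machine records the index $j$ for which its first numerical datum lies in $C_j$. It also records the set $F$ of data outside $C_j$. While $F$ is empty, it conjectures $C_j$. Otherwise it conjectures the union of all sets $Y$ ever declared by procedure $\lfloor j/2\rfloor$ for which $Y-C_j=F$. By padding, the conjecture can be made to determine the state. The machine is then iterative, has finite memory, and identifies every $C_j$.

On a text for a finite member of $\mathcal L$, its state converges. If $D$ is never withdrawn, it is the only set declared by its procedure, and the final conjecture is correct. For the target $D\cup\{v\}$, the union consists of the target alone if $j=2e$, and of the target and $D$ if $j=2e+1$. For $D\cup\{u_i\}$ the two cases are interchanged. So the final conjecture is always correct.

For (b), suppose $\mathbf P_e$ is a machine of the excluded kind. We show that all three steps of procedure $e$ terminate.

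*Step (1).* Let $j\in\{2e,2e+1\}$. By Lemma 1, there is a $\sigma\in\mathrm{SEQ}(C_j)$ such that $\mathrm{Out}_{\mathbf P_e}(\sigma,C_j)$ has a finite size $r$. Take an interval $I=[k!,n)\subseteq C_j$, with $n=(k+1)!$, that is disjoint from $\mathrm{content}(\sigma)$. For each subset of $I$, extend $\sigma$ by a list of that subset. These $2^{n-n/(k+1)}$ sequences reach at most $r\,2^{(1-\varepsilon)n+d}$ states, where $d$ is a constant. For large $k$, more than $|I|+1$ subsets therefore lead to one state. They shatter a pair, which supplies the required sequences over $C_j$.

*Step (2).* If this step does not terminate, then $D\in\mathcal L$. On the text $\tau_0\pi\#\#\cdots$ for $D$, the machine makes finitely many distinct conjectures. By the bound on auxiliary memory, it visits finitely many states. So a state repeats during the final pauses, and its output $p$ recurs forever. Then $W_p=D$, and the step terminates after all.

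*Step (3).* Now $D\cup\{v\}\in\mathcal L$. The sequences $\rho_0\pi\#\#\cdots$ and $\rho_1\pi\#\#\cdots$ are texts for $D$ and $D\cup\{v\}$, respectively. The outputs of $\mathbf P_e$ after $\rho_0$ and after $\rho_1$ are the same. Hence $\mathbf P_e$ does not identify $D$. By prudence, $W_p\ne D$. Since $D\subseteq W_p$, an element $w$ is found.

Consequently $D\cup\{u_i\}\in\mathcal L$. On the text $\tau_i\pi\#\#\cdots$ for this language, $\mathbf P_e$ outputs $p$ infinitely often. But $w\in W_p-(D\cup\{u_i\})$, a contradiction. ∎ (Theorem 6)

By Theorem 4, this class has a prudent learner with memory $n$, so the bound in (b) cannot be raised to $n$.

**Corollary 1** *Prudence restricts iterative $\mathbf{TxtEx}$-identification. For every $k$, it also restricts $\mathbf{TxtEx}$-identification by machines that retain their last conjecture and at most $k$ examples.*

## 4 Conclusion

Prudence and limited memory were both proposed as assumptions about children, and together they exclude classes that each permits alone. A class of finite and cofinite languages may be learnable with arbitrarily slowly growing memory, and yet require a prudent learner to retain almost all its data. Recall of the whole data set restores the theorems of Fulk and of Kurtz and Royer. It does not restore the theorem of Jain and Sharma for $b\ge2$, and neither does any larger memory bound.

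The lower bound in Theorem 3 holds for infinitely many $n$. We do not know whether a class learnable with arbitrarily slowly growing memory can force every prudent learner to use $\Omega(n)$ bits for almost all $n$.
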